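\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\tw}{\operatorname{tw}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FR}[1]{\mathcal{F}^{#1}_{\mathrm{RLT}}}
\newcommand{\FSR}[1]{\mathcal{F}^{#1}_{\mathrm{SDP\text{-}RLT}}}
\newcommand{\FS}{\mathcal{F}_{\mathrm{SDP}}}

\title{Treewidth Characterization of When SDP Strengthens\\ Higher-Level RLT for Bilinear Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Watanabe, Sato, Nakata, and Kobayashi proved that a semidefinite constraint adds nothing to the first level of the reformulation-linearization technique (RLT) exactly when the graph of bilinear terms is a forest.
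We extend this theorem to the whole RLT hierarchy.
For every graph, the first level at which the semidefinite constraint becomes redundant equals the treewidth, up to a factor polylogarithmic in the treewidth.
The factor is constant on each proper minor-closed class, and the characterization is exact at levels one and two.
Thus RLT does not imply the basic semidefinite relaxation much before it describes the convex hull, whatever the pattern of bilinear terms.
The proof constructs sparse instances on which a nearly linear number of levels still admits a point with no positive semidefinite completion, and transfers them to an arbitrary graph of large treewidth through many small grid minors.
\end{abstract}

\section{Introduction}\label{sec:intro}

Products $x_ix_j$ of box-constrained variables are usually convexified by replacing each of them with a new variable $w_{ij}$ and adding valid constraints on $(\bm x,\bm w)$.
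The reformulation-linearization technique (RLT)~\cite{SA} obtains linear constraints by multiplying variable bounds.
Its level $k$ uses products of up to $k+1$ bounds, so level one consists of the McCormick inequalities~\cite{McC}.
Semidefinite programming (SDP) contributes a different constraint, namely that a lifted matrix be positive semidefinite, and the two are often combined~\cite{Ans}.

Let $G(V,E)$ be the graph whose edges are the products that occur in the problem.
Watanabe, Sato, Nakata, and Kobayashi~\cite{WSNK} showed that the semidefinite constraint is redundant at level one if and only if $G$ is a forest.
For any other graph one can raise the level instead of adding that constraint, and we ask how far it must be raised.
Let $\rho(G)$ be the least level at which the semidefinite constraint removes no point $(\bm x,\bm w)$.
In this notation, their theorem identifies the graphs with $\rho(G)=1$.

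Our main result, Theorem~\ref{thm:main}, determines $\rho(G)$ for every graph up to a polylogarithmic factor.
There is an absolute constant $a$ such that, whenever $E\neq\emptyset$,
\[
 \frac{\tw(G)}{\log^{a}(\tw(G)+2)}\ \le\ \rho(G)\ \le\ \tw(G),
\]
where $\tw(G)$ is the treewidth.
The upper bound is known, because level $\tw(G)$ describes the convex hull~\cite{WJ}.
Our contribution is the lower bound, which does not depend on the number of variables.
We also prove that $\rho(G)=\Theta(\tw(G))$ for graphs excluding a fixed minor.
For $k\in\{1,2\}$ we have $\rho(G)\le k$ if and only if $\tw(G)\le k$, and the case $k=1$ is the theorem of~\cite{WSNK}.

Section~\ref{sec:known} states the external results that we use, and Section~\ref{sec:relax} defines the relaxations.
The lower bound has three ingredients.
Section~\ref{sec:switch} shows that grids can take the place of cliques at the cost of a factor of two in $\rho$.
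Section~\ref{sec:sparse} constructs graphs for which $\rho$ is nearly linear in the number of edges.
Section~\ref{sec:embed} finds these graphs, with the help of such grids, inside every graph of large treewidth.
Section~\ref{sec:main} derives the characterization, and Section~\ref{sec:concl} gives closing comments.

\subsection{Related work}

Much is known about when RLT describes the convex hull.
This happens at level one exactly for forests~\cite{Pad}, and at level $k$ whenever $\tw(G)\le k$~\cite{WJ}.
Weller~\cite{Wel} studied the first two levels through forbidden minors.
Rowland, Pacchiano, and Weller~\cite{RPW} showed that the treewidth condition is not necessary at higher levels, so the equality $\rho(G)=\tw(G)$ fails in general.
Aboulker et al.~\cite{AFHMS} proved that linear formulations of the convex hull have size exponential in the treewidth on proper minor-closed classes.
Inexactness of RLT does not bound $\rho(G)$ from below, since a point outside the convex hull may satisfy the semidefinite constraint.

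From~\cite{AFHMS} we take the idea of simulating a dense graph in a grid by crossover gadgets.
Our gadget differs because it must transport Gram vectors as well as binary values.
One large grid minor would not suffice for our result.
The recent excluded grid theorem of Hajiaghayi~\cite{Haj} guarantees a side length of about $\tw(G)^{1/6}$, and complete graphs show that no such theorem can exceed the order $\tw(G)^{1/2}$.
Our embedding instead combines clustering by a potential function, as used by Chekuri and Chuzhoy~\cite{CC16}, with vertex sampling in rounds, as used by Censor-Hillel et al.~\cite{CGGHK}.

Separations between RLT and SDP are known on specially chosen instances.
The MAX-CUT instances of Charikar, Makarychev, and Makarychev~\cite{CMM} are sparse graphs on which $|V|^{\gamma}$ levels, for some $\gamma>0$, do not imply the semidefinite constraint.
Berkholz~\cite{Ber} separated the corresponding proof systems.
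Section~\ref{sec:sparse} uses two earlier ideas: deriving RLT solutions from locally consistent Euclidean data~\cite{CMM}, and using restricted isometries to construct indefinite matrices with positive semidefinite small principal submatrices~\cite{BDMS}.

\subsection{Notation}

Logarithms written $\log$ have base two.
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\bm A_{SS}$ for a principal submatrix.
The \emph{size} of a graph is its number of vertices plus its number of edges.
For vertex sets, $e(A,B)$ counts the edges between disjoint sets $A$ and $B$, and $d(X)\coloneqq e(X,V\setminus X)$.
A \emph{model} of $H$ in $G$ assigns disjoint connected \emph{branch sets} of $G$ to the vertices of $H$, so that adjacent vertices have adjacent branch sets.
If a model exists, $H$ is a \emph{minor} of $G$.

\section{Graph minors and probabilistic estimates}\label{sec:known}

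Call $T\subseteq V$ \emph{well-linked} if
\begin{equation}\label{eq:wl}
 d(X)\ge\min\{|T\cap X|,\,|T\setminus X|\}\qquad(X\subseteq V).
\end{equation}
Every graph has a well-linked set of cardinality at least a constant times its treewidth; see \cite[Lemma~2.13]{CC16}, where this is credited to Reed.
Applying this to a component of the sparsifier in \cite[Theorem~1.1]{CC15} gives the following.

\begin{theorem}[Chekuri and Chuzhoy]\label{thm:sparsifier}
There is a constant $a_1$ such that every graph of sufficiently large treewidth $t$ has a connected minor with maximum degree at most three, at most $t^5$ vertices, and a well-linked set of cardinality at least $t/\log^{a_1}t$.
\end{theorem}

A \emph{separation} of $G$ is a pair $(A,B)$ with $A\cup B=V$ and $e(A\setminus B,B\setminus A)=0$. Its \emph{order} is $|A\cap B|$.
A \emph{tangle of order $\tau$} is a set of separations of order less than $\tau$ that contains $(A,B)$ or $(B,A)$ for each such separation, and in which no three members $(A_i,B_i)$ satisfy $G[A_1]\cup G[A_2]\cup G[A_3]=G$.
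An \emph{$m$-switch} is the $10m\times10m$ grid. Its \emph{roots} are the first $m$ vertices of its first row.

\begin{theorem}[Rooted grid theorem]\label{thm:rooted}
There is an integer $a_2\ge1$ with the following property.
Let $m\ge2$, let $\mathcal T$ be a tangle of order $m^{a_2}$ in $G$, and let $Z\subseteq V$ with $1\le|Z|\le m$.
Suppose that no $(A,B)\in\mathcal T$ of order less than $|Z|$ has $Z\subseteq A$.
Then $G$ has a model of the $m$-switch in which the vertices of $Z$ lie in the branch sets of distinct roots.
\end{theorem}

This is the theorem of Marx, Seymour, and Wollan \cite[2.1 and 2.2]{MSW}, whose proof only requires the tangle to control a grid minor of side $O(m^2)$.
A tangle of order polynomial in $m$ does so, by \cite[Section~14]{KTW} and the polynomial grid theorem~\cite{CC16}.

\begin{theorem}[Minors from matchings]\label{thm:matchings}
There is a constant $a_3$ with the following property.
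Let $n\ge 2$ be even and $q\ge a_3\log^2n$.
Suppose that, for each $i=1,\dots,q$ and each partition of an $n$-element set into equal halves, a perfect matching between the halves is given.
Then one can select one given matching for each $i$ so that their union has every graph of size at most $n/q^{a_3}$ as a minor.
\end{theorem}

Indeed, the cut-matching game of Khandekar, Rao, and Vazirani~\cite{KRV} yields a union with edge expansion at least $1/2$.
Its underlying simple graph has expansion at least $\alpha=1/(2q)$ and maximum degree at most $q$.
By Chuzhoy and Nimavat \cite[Theorem~1.1]{CN}, it has every graph of size at most $(\alpha/q)^{c}\,n/(c\log n)$ as a minor, for an absolute constant $c$.

The next statement is \cite[Lemma~3.5]{RV}, applied to the rows of $\sqrt n\,\bm H$.

\begin{theorem}[Rudelson and Vershynin]\label{thm:rv}
Let $\bm H$ be an $n\times n$ orthogonal matrix with entries $\pm n^{-1/2}$, and let $\bm D$ be diagonal with independent uniform signs.
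For an absolute constant $c$ and $2\le s\le n$,
\[
 \E\max_{|S|\le s}\|(\bm H^\top\bm D\bm H)_{SS}\|\le c\sqrt{s/n}\,\log^2n .
\]
\end{theorem}

We also use two standard estimates.
A multigraph with at most $N$ vertices and minimum cut $\kappa>0$ has at most $N^{\lceil2\alpha\rceil}$ cuts with at most $\alpha\kappa$ edges, for $\alpha\ge1$~\cite{KS}.
Next, let elements be marked independently, let $I_j$ indicate that all elements of a nonempty set $S_j$ are marked, and let $Y=\sum_jI_j$.
Janson's inequality \cite[Theorem~2.14]{JLR} gives
\begin{equation}\label{eq:janson}
 \Pr\bigl[Y\le\tfrac12\E Y\bigr]\le\exp\Bigl(-\frac{(\E Y)^2}{8\Lambda}\Bigr),
 \qquad \Lambda\coloneqq\sum_{(j,j'):\,S_j\cap S_{j'}\ne\emptyset}\E[I_jI_{j'}].
\end{equation}

\section{Two hierarchies of relaxations for bilinear terms}\label{sec:relax}

The set to be relaxed is
\[
 \mathcal F\coloneqq\{(\bm x,\bm w)\in[-1,1]^V\times\mathbb R^E:\ w_{ij}=x_ix_j\ \ ((i,j)\in E)\}.
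\]
Level $k\ge1$ of RLT has a variable $y_S$ for each $S\subseteq V$ with $|S|\le k+1$, where $y_\emptyset=1$.
Linearizing $\prod_{i\in S}(1+\sigma_ix_i)\ge0$ gives the constraints
\begin{equation}\label{eq:rlt}
 \sum_{R\subseteq S}y_R\prod_{i\in R}\sigma_i\ge0\qquad(|S|\le k+1,\ \bm\sigma\in\{-1,1\}^S).
\end{equation}
Let $\FR{k}$ be the image of this polytope under $x_i=y_{\{i\}}$ for $i\in V$ and $w_{ij}=y_{\{i,j\}}$ for $(i,j)\in E$.
The sets $S$ in \eqref{eq:rlt} are arbitrary and need not be cliques of $G$.
Let $\FS$ consist of the points $(\bm x,\bm w)$ for which some symmetric matrix $\bm W$ satisfies
\begin{equation}\label{eq:sdp}
 \begin{pmatrix}1&\bm x^\top\\ \bm x&\bm W\end{pmatrix}\succeq\bm O,\qquad
 W_{ii}\le1\ \ (i\in V),\qquad W_{ij}=w_{ij}\ \ ((i,j)\in E).
\end{equation}
Define
\[
 \FSR{k}\coloneqq\FR{k}\cap\FS,\qquad
 \rho(G)\coloneqq\min\{k\ge1:\ \FSR{k}=\FR{k}\}.
\]
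For $k=1$ these are the two relaxations of~\cite{WSNK}.
Since $\FR{k}$ decreases with $k$, the inclusion $\FSR{k}\subseteq\FR{k}$ is strict exactly when $k<\rho(G)$.

It is convenient to work with binary random variables $z_i$.
An \emph{$r$-local distribution} on $V$ is a family $\mu$ of probability distributions $\mu_S$ on $\{0,1\}^S$, for $|S|\le r$, with consistent marginals.
It assigns an expectation to every function of at most $r$ variables.
For $r\ge2$, a \emph{representation} of $\mu$ on $G$ consists of Euclidean vectors $\bm u_0$ and $\bm u_i$ $(i\in V)$ with
\[
 \|\bm u_0\|=1,\qquad \bm u_0^\top\bm u_i=\|\bm u_i\|^2=\E z_i\ \ (i\in V),\qquad
 \bm u_i^\top\bm u_j=\E z_iz_j\ \ ((i,j)\in E).
\]
For a clique $K$ with $|K|\le r$ and real numbers $c_i$, it follows that
\begin{equation}\label{eq:clique}
 \Bigl\|\sum_{i\in K}c_i\bm u_i\Bigr\|^2=\E\Bigl(\sum_{i\in K}c_iz_i\Bigr)^2 .
\end{equation}

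\begin{lemma}\label{lem:local}
For an integer $r\ge2$, we have $\rho(G)\ge r$ if and only if some $r$-local distribution has no representation on $G$.
\end{lemma}

\begin{proof}
Take the left side of \eqref{eq:rlt}, divided by $2^{|S|}$, as the probability that $2z_i-1=\sigma_i$ for all $i\in S$.
This is a bijection from the feasible vectors $\bm y$ of level $r-1$ to the $r$-local distributions, with inverse $y_S=\E\prod_{i\in S}(2z_i-1)$.
As observed in~\cite{WSNK}, the diagonal of $\bm W$ in \eqref{eq:sdp} can be raised to one.
Hence $(\bm x,\bm w)\in\FS$ if and only if there are unit vectors with $\bm a_0^\top\bm a_i=x_i$ for $i\in V$ and $\bm a_i^\top\bm a_j=w_{ij}$ for $(i,j)\in E$.
The substitution $\bm u_0=\bm a_0$, $\bm u_i=(\bm a_0+\bm a_i)/2$ turns these conditions into those of a representation.
\end{proof}

We transfer local distributions between graphs by \emph{labelings}.
Label each vertex of $G$ by a $\{0,1\}$-valued function of at most $t$ of the variables of a graph $H$.
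Under an $r$-local distribution on $V(H)$, the joint laws of the labels form an $\lfloor r/t\rfloor$-local distribution on $V(G)$.
In a representation of the latter, adjacent vertices with equal labels have equal vectors, by \eqref{eq:clique}.

\begin{lemma}\label{lem:basic}
\textup{(a)} If $H$ is a minor of $G$, then $\rho(H)\le\rho(G)$.
\textup{(b)} $\rho(G)\le\max\{1,\tw(G)\}$.
\textup{(c)} $\rho(K_n)=n-1$ for $n\ge2$.
\end{lemma}

\begin{proof}
(a) Label the branch set of each $i\in V(H)$ by $z_i$, and all other vertices by $0$.
A representation on $G$ is constant on each branch set, so it gives a representation on $H$.
Now apply Lemma~\ref{lem:local}.

(b) This is the argument of~\cite{WJ}.
For $k\ge\tw(G)$, the marginals of a $(k+1)$-local distribution on the bags of an optimal tree decomposition can be glued along the tree into a distribution on $\{0,1\}^V$.
Thus $\FR{k}=\operatorname{conv}\mathcal F\subseteq\FS$.

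(c) Only the lower bound for $n\ge3$ remains, and we use the standard pigeonhole distribution.
For $|S|\le n-1$, give mass $1/(n-1)$ to each unit vector of $\{0,1\}^S$ and the remaining mass to zero.
A representation on $K_n$ would satisfy $\|\bm u_0-\sum_{i\in V}\bm u_i\|^2=1-n/(n-1)<0$.
\end{proof}

\section{Simulating cliques by grids}\label{sec:switch}

The loss in the next lemma is independent of the number of switches.

\begin{lemma}\label{lem:switch}
Let $G$ contain a family of vertex-disjoint $m$-switches as subgraphs.
Let $G^*$ be obtained by deleting their non-root vertices and making the roots of each switch a clique.
Then $\rho(G)\ge\lfloor\rho(G^*)/2\rfloor$.
\end{lemma}

\begin{proof}
We may assume that $r\coloneqq\rho(G^*)\ge4$.
Take an $r$-local distribution $\mu$ with no representation on $G^*$.
Label each vertex $i\in V(G^*)$ of $G$ by $z_i$.
We label the other vertices by functions of at most two variables, using the label $0$ where none is specified.

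Consider one switch.
From root $j$, go down column $j$ to row $m+1-j$, along that row to column $2j-1$, and down to row $m$.
These $m$ paths are disjoint, and each receives the label of its root.
So row $m$ carries the root variables in columns $1,3,\dots,2m-1$, which we call positions $1,\dots,m$.

Divide the remaining rows into $m$ rounds of nine rows.
Odd rounds exchange the variables in positions $(1,2),(3,4),\dots$, and even rounds exchange those in positions $(2,3),(4,5),\dots$.
A variable that is not exchanged is copied down its column.
This is the odd--even transposition network.
It reverses the order of the variables, so every two of them are exchanged at some time.
To exchange variables $a$ and $b$, put $t=ab$, and label their two columns and the column between them, in the nine rows of the round, by
\begin{equation}\label{eq:cross}
\begin{gathered}
 (a,\,a,\,b),\qquad(a,\,t,\,b),\qquad(a,\,b-t,\,b),\\
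 (a+b-t,\,b-t,\,b),\qquad(a+b-t,\,b-t,\,t),\qquad(a+b-t,\,a,\,t),\\
 (a+b-t,\,a-t,\,t),\qquad(b,\,a-t,\,t),\qquad(b,\,a-t,\,a).
\end{gathered}
\end{equation}
All these labels are $\{0,1\}$-valued functions of $a$ and $b$.

Suppose that the resulting $\lfloor r/2\rfloor$-local distribution has a representation on $G$.
In \eqref{eq:cross}, let $\bm u_a$ and $\bm u_b$ be the vectors entering from above, and let $\bm u_t$ be the middle vector of the second row.
Each later row changes exactly one label $f$, to $f'=\pm f\pm g$, where $g$ is the unchanged label of an adjacent column.
The two vertices labeled $g$ in this square of the grid have the same vector.
Hence all inner products among the three vectors of $f$, $f'$, and $g$ equal the corresponding expectations.
Expanding the square as in \eqref{eq:clique} shows that these vectors satisfy the same linear relation as the labels.

The seven relations are formal linear identities in the symbols $a,b,t$.
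Therefore the last row carries $\bm u_b$ on the left and $\bm u_a$ on the right.
By induction over the rounds, each variable always carries the vector of its root.
The first row of \eqref{eq:cross} contains an edge whose ends have vectors $\bm u_a$ and $\bm u_b$, so $\bm u_a^\top\bm u_b=\E ab$.
This holds for every two roots of a switch.
The vectors of $V(G^*)$, together with $\bm u_0$, thus represent $\mu$ on $G^*$, a contradiction.
\end{proof}

\section{Sparse graphs that require many levels}\label{sec:sparse}

A complete graph of size $N$ has $\rho=\Theta(\sqrt N)$.
We now obtain a nearly linear bound.
The construction encodes a fast orthogonal transform and gives its input an indefinite covariance matrix.
Every small set of intermediate values has a true Gaussian law, but the input and output variances together violate an uncertainty principle.

\begin{proposition}\label{prop:sparse}
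For every sufficiently large $N$ there is a graph $H$ of size at most $N$ with $\rho(H)\ge N/\log^{17}N$.
\end{proposition}

\begin{proof}
Let $\ell$ be the largest integer with $2^\ell\ell^4\le N$, and put
\[
 n=2^\ell,\qquad s=\lfloor n/\ell^5\rfloor,\qquad\delta=\frac{s}{4n},\qquad r=\lfloor n/\ell^{12}\rfloor .
\]
For large $N$ we have $r\ge N/\log^{17}N$. We construct $H$ with $\rho(H)\ge r$.

\emph{The transform.}
Let $\bm H$ be the normalized Sylvester--Hadamard matrix of order $n$.
By Theorem~\ref{thm:rv}, we can fix $\bm D$ so that the orthogonal matrix $\bm U=\bm H^\top\bm D\bm H$ satisfies $\|\bm U_{SS}\|\le0.05$ whenever $|S|\le s$.
Since $\bm H$ is a tensor power of a $2\times2$ matrix, we can write $\bm U=\bm B_{2\ell}\cdots\bm B_1$, where each $\bm B_j$ is orthogonal and has two nonzero entries in each row.

A \emph{gate} is a pair $\gamma=(j,i)$ with $0\le j\le2\ell$ and $1\le i\le n$.
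Let the unit vector $\bm g_\gamma$ be row $i$ of $\bm B_j\cdots\bm B_1$, where the empty product is $\bm I$.
For $j\ge1$,
\begin{equation}\label{eq:gate}
 \bm g_{(j,i)}=\sum_{i'}(\bm B_j)_{ii'}\,\bm g_{(j-1,i')},
\end{equation}
and the two gates with nonzero coefficients are the \emph{predecessors} of $(j,i)$.
Let $\Gamma$ be the set of the $2n$ gates with $j\in\{0,2\ell\}$.
Then
\begin{equation}\label{eq:frame}
 \sum_{\gamma\in\Gamma}\bm g_\gamma\bm g_\gamma^\top=2\bm I,\qquad
 \Bigl\|\sum_{\gamma\in J}\bm g_\gamma\bm g_\gamma^\top\Bigr\|\le1.05\quad(J\subseteq\Gamma,\ |J|\le s).
\end{equation}
The inequality holds because the Gram matrix of $J$ has two identity blocks on its diagonal, and its off-diagonal block is a submatrix of some $\bm U_{SS}$ with $|S|\le s$.

\emph{The covariance matrix.}
Put each gate of $\Gamma$ in a set $J$ independently with probability $\delta$, and let $\bm P=\sum_{\gamma\in J}\bm g_\gamma\bm g_\gamma^\top$.
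Fix a unit vector $\bm v$, and discard the $s$ largest of the numbers $(\bm g_\gamma^\top\bm v)^2$, $\gamma\in\Gamma$.
By \eqref{eq:frame}, the others sum to at least $0.95$ and are each at most $1.05/s$.
The Chernoff bound gives
\[
 \Pr[\bm v^\top\bm P\bm v<0.7\delta]\le\exp(-\delta s/40)=\exp(-\Omega(n/\ell^{10})).
\]
For each subspace spanned by at most $r$ gate vectors, take a $(\delta/20)$-net of its unit sphere with at most $(60/\delta)^r$ points.
There are at most $(60(2\ell+1)n/\delta)^r=\exp(O(n/\ell^{11}))$ points in total.
Also, $|J|\le s$ with probability at least $1/2$, by Markov's inequality.
We can therefore fix $J$ with $|J|\le s$ such that $\bm v^\top\bm P\bm v\ge0.7\delta$ at every net point. In particular, $J\neq\emptyset$.

Since $\|\bm P\|\le2$, passing from a unit vector to a nearest net point changes this quadratic form by at most $\delta/5$.
Thus
\[
 \bm\Sigma\coloneqq\bm P-\tfrac{\delta}{2}\bm I
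\]
is positive semidefinite on the span of any $r$ gate vectors.
Moreover,
\begin{equation}\label{eq:violate}
 \operatorname{tr}\bm\Sigma=|J|-\frac s8\le\frac78|J|,\qquad
 \bm g_\gamma^\top\bm\Sigma\bm g_\gamma\ge1-\frac\delta2\ge0.95\quad(\gamma\in J).
\end{equation}

\emph{The graph and its local distribution.}
On each set of at most $r$ gates, take centered Gaussian variables $\xi_\gamma$ with covariances $\bm g_\gamma^\top\bm\Sigma\bm g_{\gamma'}$.
These laws have consistent marginals and variances at most two.
The variables of a gate and its predecessors satisfy the relation \eqref{eq:gate} almost surely, since the difference of the two sides has variance zero.

Let $\hat\xi_\gamma$ be the multiple of $1/n$ in $[-n/2,n/2)$ nearest to $\xi_\gamma$.
For large $n$,
\begin{equation}\label{eq:round}
 \E(\hat\xi_\gamma-\xi_\gamma)^2\le\frac1{4n^2}+\E\bigl[\xi_\gamma^2\,\mathbf 1_{\{|\xi_\gamma|>n/4\}}\bigr]\le\frac1{n^2}.
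\end{equation}
There is a unique expansion $\hat\xi_\gamma=\sum_{h=1}^{2\ell}c_hz_{\gamma,h}$ with $z_{\gamma,h}\in\{0,1\}$, where $c_h=2^{h-1}/n$ for $h<2\ell$ and $c_{2\ell}=-n/2$.
The laws of these bits form an $r$-local distribution.
Let $H$ have one vertex for each bit. For each gate with $j\ge1$, make the $6\ell$ bits of that gate and its predecessors a clique.
The size of $H$ is $O(n\ell^3)$, which is at most $N$.

\emph{Nonexistence of a representation.}
Suppose that vectors $\bm u_{\gamma,h}$ belong to a representation on $H$.
Put $\bm v_\gamma=\sum_hc_h\bm u_{\gamma,h}$, and let $\bm V_j$ be the matrix with rows $\bm v_{(j,1)}^\top,\dots,\bm v_{(j,n)}^\top$.
By \eqref{eq:clique}, \eqref{eq:round}, and the triangle inequality in $L^2$,
\begin{equation}\label{eq:norms}
 \bigl|\,\|\bm v_\gamma\|-(\bm g_\gamma^\top\bm\Sigma\bm g_\gamma)^{1/2}\bigr|\le1/n ,
\end{equation}
and each row of $\bm V_j-\bm B_j\bm V_{j-1}$ has norm at most $3/n$.
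The matrices $\bm B_j$ are orthogonal, so $\|\bm V_{2\ell}-\bm U\bm V_0\|_F\le6\ell/\sqrt n$.
Applying \eqref{eq:frame} to each column of $\bm V_0$, we obtain
\[
 \Bigl(\sum_{\gamma\in J}\|\bm v_\gamma\|^2\Bigr)^{1/2}
 \le\Bigl(\sum_{\gamma\in J}\|\bm V_0^\top\bm g_\gamma\|^2\Bigr)^{1/2}+\frac{6\ell}{\sqrt n}
 \le\sqrt{1.05}\,\|\bm V_0\|_F+\frac{6\ell}{\sqrt n}.
\]
By \eqref{eq:violate} and \eqref{eq:norms}, the left side is at least $\sqrt{0.95|J|}-n^{-1/2}$, and $\|\bm V_0\|_F\le\sqrt{7|J|/8}+n^{-1/2}$.
Hence $\sqrt{0.95|J|}\le\sqrt{0.92|J|}+O(\ell/\sqrt n)$.
This is false for large $n$, because $|J|\ge1$.
Lemma~\ref{lem:local} now gives $\rho(H)\ge r$.
\end{proof}

\section{Embedding in graphs of large treewidth}\label{sec:embed}

The graph of Proposition~\ref{prop:sparse} need not be a minor of a given graph of large treewidth, which may for example be planar.
This section proves that it becomes one once suitable switches are replaced by cliques (Proposition~\ref{prop:embed}).
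We partition the graph into clusters of two kinds.
Those with many outgoing edges contain switches, so several routes can share them.
The others are adjacent to clusters of the first kind or have many neighbors, which lets us divide them at random among the routes.

Throughout the section, $N$ is sufficiently large, $G(V,E)$ is connected with maximum degree at most three, $|V|\le N$, and $T\subseteq V$ is well-linked.
Set
\[
 q=\lceil\log N\rceil^3,\qquad m=6q,\qquad\theta=m^{a_2+6},\qquad\Delta=\theta^{22},\qquad M=\Delta^4 .
\]
All these numbers are polylogarithmic in $N$. We assume that $|T|\ge M^4$.

We repeatedly use the following \emph{splitting rule}.
Suppose that a connected multigraph has maximum degree at most $D$, vertex weights in $[0,h]$, and total weight greater than $h$.
Then it has a partition into connected parts with weights in $(h,(D+2)h]$.
To obtain it, root a spanning tree and repeatedly remove a minimal subtree of descendants of weight greater than $h$.
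Add what is left at the end to the last part removed.

\subsection{Clusters}

Call a nonempty set $C\subseteq V$ \emph{admissible} if $d(C)\le\Delta$ and $|C\cap T|\le|T|/2$.
Such a set has $d(C)\ge1$ and, by \eqref{eq:wl}, $|C\cap T|\le d(C)$.
Singletons are admissible.
Among the partitions of $V$ into admissible sets, fix one that minimizes
\begin{equation}\label{eq:potential}
 \sum_C\bigl(\Delta\,d(C)+d(C)^2\bigr).
\end{equation}
Its parts are \emph{clusters}, and an edge between different clusters is a \emph{link}.
For a subset $A$ of a cluster, $b(A)$ is the number of links with an end in $A$.
For a union $X$ of clusters, put $\vol(X)=\sum_{C\subseteq X}d(C)$.
If $X\ne\emptyset$ and $\vol(X)\le\Delta$, then $X$ is admissible.

\begin{lemma}\label{lem:clusters}
Let $C\ne C'$ be clusters, and let $X$ be a union of clusters.
\begin{enumerate}
\item[(a)] Every partition $C=A\cup B$ satisfies $e(A,B)\ge\frac{d(C)}{6\Delta}\min\{b(A),b(B)\}$, and $G[C]$ is connected.
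\item[(b)] $e(C,C')\le2d(C)d(C')/\Delta$.
\item[(c)] If $\vol(X)\le\Delta$, then at most $\vol(X)^2/(2\Delta)$ links have both ends in $X$.
\item[(d)] If $X$ and $V\setminus X$ both have volume at least $\theta^{16}$, then $d(X)\ge\theta^{16}/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\alpha=b(A)\le\beta=b(B)$ and $e=e(A,B)$. We may assume that $e<\alpha$.
Then $A$ and $B$ are admissible.
Splitting $C$ does not decrease \eqref{eq:potential}, so $e(\Delta+d(C)+e)\ge\alpha\beta$.
Hence $3\Delta e\ge\alpha\,d(C)/2$, as required.
If $G[C]$ were disconnected, there would be a partition with $e=0$ and, since $G$ is connected, $\alpha\ge1$. This contradicts the inequality.

(b) If $d(C)+d(C')>\Delta$, use $e(C,C')\le\min\{d(C),d(C')\}$.
Otherwise $C\cup C'$ is admissible, and minimality gives $2\Delta\,e(C,C')\le2d(C)d(C')$.

(c), (d) If $X$ is admissible, merging its clusters shows that
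\[
 \Delta\,d(X)+d(X)^2\ge\Delta\vol(X).
\]
The number of links inside $X$ is $(\vol(X)-d(X))/2$, which gives (c).
For (d), we may assume by symmetry that $|X\cap T|\le|T|/2$, and also that $d(X)\le\Delta$.
The same inequality then gives $2d(X)\ge\vol(X)$.
\end{proof}

A cluster $C$ is \emph{tiny} if $d(C)<\theta^5$, \emph{large} if $d(C)\ge\theta^{16}$, and \emph{medium} otherwise.
By Lemma~\ref{lem:clusters}(b), every cluster adjacent to a tiny cluster is large.
A cluster is a \emph{hub} if $d(C)\ge\theta^{13}$, so the hubs are the large clusters and some of the medium ones.
For a hub $C$, put
\[
 h_C\coloneqq24\theta\Delta/d(C),\qquad\text{so that}\qquad24\theta\le h_C<d(C)/4 .
\]
By the splitting rule, we can partition each hub $C$ into connected \emph{cells} $K$ with
\begin{equation}\label{eq:cells}
 h_C<b(K)\le5h_C\le\theta^{24}/d(C).
\end{equation}
A cluster that is not a hub counts as a single cell.
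Every cell has $b(K)\le\theta^{13}$, and every cell of a large cluster has $b(K)\le\theta^8$.

\begin{lemma}\label{lem:hub}
Let $C$ be a hub and $P\subseteq C$ with $|P|\le m$.
Then $G[C]$ has a model of the $m$-switch in which each vertex of $P$ lies in the branch set of a root, and vertices of $P$ in the same branch set lie in the same cell.
\end{lemma}

\begin{proof}
We may assume that $P\ne\emptyset$.
Call $A\subseteq C$ \emph{light} if $b(A)\le h_C$.
A separation $(A,B)$ of $G[C]$ of order less than $\theta$ has $e(A\setminus B,B)\le3\theta$ and $b(A\cap B)\le3\theta$.
Lemma~\ref{lem:clusters}(a) gives $\min\{b(A),b(B)\}\le18\theta\Delta/d(C)+3\theta\le h_C$.
So one side of every such separation is light.

Choose a separation $(A,B)$ of $G[C]$ of minimum order subject to $P\subseteq A$ and $A$ being light.
Put $Z=A\cap B$.
The pair $(P,C)$ is a candidate and $G[C]$ is connected, so $1\le|Z|\le m$.
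Also $b(B)>3h_C$.

Let $(A',B')$ be a separation of $G[B]$ of order less than $m^{a_2}$.
Then $(A\cup A',B'\cup Z)$ is a separation of $G[C]$ of order less than $\theta$, so $A'$ or $B'$ is light.
Three light sets cannot cover $B$.
Hence the separations $(A',B')$ with $A'$ light form a tangle of order $m^{a_2}$ in $G[B]$.
If one of them had $Z\subseteq A'$ and order less than $|Z|$, then $(A\cup A',B')$ would be a separation of $G[C]$ of the same order.
Since $B'$ is not light, $A\cup A'$ would be light, contrary to the choice of $(A,B)$.
Theorem~\ref{thm:rooted} therefore gives a model of the switch in $G[B]$ with the vertices of $Z$ in distinct root branch sets.

No cell $K$ of $C$ is light, so $K\not\subseteq A$.
As $K$ is connected, every component of $G[K\cap A]$ meets $Z$.
Partition $K\cap A$ into connected sets that each contain exactly one vertex of $Z$, and add each set to the branch set of that vertex.
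Doing this for all cells gives the required model.
\end{proof}

\subsection{Random layers}

Suppose that some cells are marked.
The associated \emph{layer} is the multigraph whose nodes are the hubs and the marked non-hub clusters, and whose edges are the links with both ends in marked cells.
The next lemma shows that a random layer retains the connectivity of $G$ up to polylogarithmic factors.

\begin{lemma}\label{lem:layer}
Mark each cell independently with probability $1/(q+1)$.
With probability at least $1-1/N$, the following holds.
The set $V$ has a partition into \emph{regions} $R$, each a union of clusters with $G[R]$ connected and $\vol(R)\le M$.
Each region $R$ contains a connected set $L_R$ of nodes of the layer, with these properties.
\begin{enumerate}
\item[(i)] The set $L_R$ contains a cluster that is not tiny.
Every non-tiny cluster in $R$ either belongs to $L_R$, or is a non-hub with a link to a marked cell of a cluster in $L_R$.
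\item[(ii)] Let $\mathcal R$ be the multigraph on the regions whose edges are the layer edges between different sets $L_R$.
Every union $X$ of regions is left by at least $d(X)/\theta$ edges of $\mathcal R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Generate the marks as the union of two independent rounds with the same probability $p\ge1/(3q)$.
Consider $s$ events, each requiring between one and four specified cells to be marked in a given round.
Suppose that each cell is required by at most $s/t$ events.
In \eqref{eq:janson} we then have $\E Y\ge p^4s$ and $\Lambda\le(4s/t)\E Y$.
Since $\theta\ge q^6$, it follows that
\begin{equation}\label{eq:sample}
 \Pr[\text{fewer than }s/\theta\text{ events occur}]\le\exp(-p^4t/32)\le N^{-20t/\theta}.
\end{equation}

\emph{First round.}
Let $C$ be medium and put $d=d(C)$.
For each link leaving $C$, require its end cell outside $C$ to be marked. If $C$ is a hub, require this also of its end cell in $C$.
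Each cell is required at most $d/\theta$ times, as the following bounds from Lemma~\ref{lem:clusters}(b) and \eqref{eq:cells} show.
\begin{itemize}
\item A cell of $C$ is required only when $d\ge\theta^{13}$, and then at most $\theta^{24}/d$ times.
\item A non-hub cluster other than $C$ is required at most $2d\theta^{13}/\Delta$ times.
\item A cell of another hub $C'$ is required at most $\min\{2d\,d(C')/\Delta,\ \theta^{24}/d(C')\}\le\theta\sqrt{2d}$ times, and $d\ge\theta^5$.
\end{itemize}
By \eqref{eq:sample}, with probability at least $1-N^{-19}$, every medium cluster $C$ has at least $d(C)/\theta$ links whose requirement is met.
Fix such an outcome.

Let the \emph{core} be the layer of the first round with its tiny nodes deleted.
Medium clusters have no tiny neighbors.
So each medium node $C$ of the core has degree at least $d(C)/\theta$ in the core.
Likewise, each medium cluster outside the core has a link to a marked cell of a core node. Choose one such link as its \emph{anchor}.
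For each tiny cluster, choose any incident link as its anchor. This link ends in a large cluster, which is a core node.

Every component $X$ of the core has volume at least $\theta^{16}$.
Otherwise all its nodes are medium, and it contains at least $\vol(X)/(2\theta)$ links, whereas Lemma~\ref{lem:clusters}(c) allows at most $\vol(X)/(2\theta^6)$.
Apply the splitting rule with $h=D=\Delta$ to the components of volume greater than $\Delta$.
This partitions the core into connected \emph{blocks} with volumes between $\theta^{16}$ and $(\Delta+2)\Delta$.
A region consists of a block and the clusters anchored to it.
It is connected in $G$, and its volume is between $\theta^{16}$ and $(\Delta+1)(\Delta+2)\Delta\le M$.

\emph{Second round.}
Let $L_R$ be the component containing the block of $R$ in the subgraph of the final layer induced by the nodes in $R$.
Property (i) holds by construction.

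For each link between different regions, require the second round to mark its two end cells and, for each tiny end cluster, the cell where the anchor of that cluster ends.
If this happens, both end clusters belong to their sets $L_R$, and the link is an edge of $\mathcal R$.
Each cell is required at most $\theta^{13}+\theta^8\theta^5=2\theta^{13}$ times.
By \eqref{eq:sample}, a fixed union $X$ of regions with $d(X)=s>0$ violates (ii) with probability at most $N^{-10s/\theta^{14}}$.

By Lemma~\ref{lem:clusters}(d), every nontrivial cut of $G$ between unions of regions has at least $\theta^{16}/2$ edges.
The cut-counting bound shows that at most $N^{6s/\theta^{16}}$ of these cuts have exactly $s$ edges.
Summing over $\theta^{16}/2\le s\le3N/2$, we find that (ii) fails with probability at most $N^{-2}$.
\end{proof}

\subsection{Routing through the layers}

\begin{proposition}\label{prop:embed}
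There is a constant $a_4$ such that the following holds for all sufficiently large $N$.
Let $G$ be a connected graph with maximum degree at most three, at most $N$ vertices, and a well-linked set $T$.
Then every graph $H$ of size at most $|T|/\log^{a_4}N$ satisfies $\rho(G)\ge\lfloor\rho(H)/2\rfloor$.
\end{proposition}

\begin{proof}
Taking $a_4$ large, we may assume that $|T|\ge M^4$.
Color the cells independently and uniformly with $0,1,\dots,q$.
Since $q+1<N$, we can fix a coloring in which every color class satisfies Lemma~\ref{lem:layer}.
We speak of layer $i$, of $i$-regions, and of the multigraph $\mathcal R_i$.
Every region has degree at most $M$ in its multigraph, and contains at most $M$ clusters and at most $M$ vertices of $T$.

Define a multigraph $Q$ with a node $(C,i)$ for each node $C$ of layer $i$.
Each link is an edge of $Q$, joining the nodes given by the clusters and colors of its end cells.
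In addition, the $q+1$ nodes of each hub are pairwise adjacent.
The layers are disjoint subgraphs of $Q$. We first find $H$ as a minor of $Q$.

\emph{Groups.}
The multigraph $\mathcal R_0$ is connected by Lemma~\ref{lem:layer}(ii).
Put $W=3\theta M^2$.
The splitting rule partitions $\mathcal R_0$ into connected \emph{groups}, each containing more than $W$ and at most $(M+2)W$ vertices of $T$.
Discard one group if necessary, so that their number $n$ is even. Then $|T|/M^4\le n\le N$.
For a group $j$, the union $Y_j$ of its sets $L_R$ is connected in layer $0$.

For $i\ge1$, say that $j$ \emph{touches} an $i$-region $R$ if $R$ contains a non-tiny cluster $C$ with $(C,0)\in Y_j$.
In that case $Q$ has an edge from $Y_j$ to $L_R$.
Indeed, by Lemma~\ref{lem:layer}(i), either $C$ is a node of both layers, and hence a hub with $(C,i)\in L_R$, or a link provides the edge.

\emph{Matchings.}
Fix $i\ge1$ and a partition of the groups into equal halves $J,J'$.
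Add the groups to $\mathcal R_i$ as new vertices, each adjacent to the regions that it touches.
We claim that this graph has $n/2$ disjoint paths from $J$ to $J'$.

If not, Menger's theorem gives a separator with fewer than $n/2$ vertices.
Let $y$ of them be regions.
The sets $J_1\subseteq J$ and $J_1'\subseteq J'$ of groups outside the separator each have at least $y+1$ elements.
Let $X\subseteq V$ be the union of the $i$-regions reachable from $J_1$ after the separator is deleted.
Every edge of $\mathcal R_i$ leaving $X$ ends in the separator, so Lemma~\ref{lem:layer}(ii) gives $d(X)\le\theta My$.

Call a $0$-region \emph{exceptional} if it contains both ends of an edge leaving $X$, or contains a cluster of a region in the separator.
There are at most $2\theta My$ exceptional regions.
Let $R$ be a non-exceptional $0$-region of a group $j$.
It is connected, so it is contained in $X$ or disjoint from $X$.
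The set $L_R$ has a non-tiny cluster, and the $i$-region of that cluster is touched by $j$ and lies outside the separator.
Hence $R\subseteq X$ if $j\in J_1$, and $R\cap X=\emptyset$ if $j\in J_1'$.
It follows that
\[
 \min\{|T\cap X|,|T\setminus X|\}\ge W(y+1)-2\theta M^2y>\theta My\ge d(X).
\]
This contradicts \eqref{eq:wl} and proves the claim.

Every group is an end of one of the $n/2$ paths, so their inner vertices are regions.
We obtain a perfect matching between $J$ and $J'$ whose edges $jj'$ are realized by paths of $Q$ from $Y_j$ to $Y_{j'}$, with disjoint interiors in layer $i$.
By Theorem~\ref{thm:matchings}, we can choose one such matching for each $i=1,\dots,q$ so that their union $\Xi$ has every graph of size at most $|T|/(M^4q^{a_3})$ as a minor.
For $a_4$ large enough, this includes $H$.

Replace each $Y_j$ by a minimal tree in layer $0$, within $Y_j$, that contains the at most $q$ path ends in $Y_j$.
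This tree has maximum degree at most $q$.
The trees and paths form a subgraph $Q'$ of $Q$ that has $\Xi$, and hence $H$, as a minor.
In $Q'$, a node $(C,0)$ has degree at most $2q$, and a node $(C,i)$ with $i\ge1$ has degree at most two.

\emph{Switches.}
For each hub $C$, let $P_C$ be the set of ends in $C$ of the links used by $Q'$. Then $|P_C|\le4q$.
Apply Lemma~\ref{lem:hub} to $P_C$, contract the branch sets, and delete the other vertices of $C$.
Contract each non-hub cluster to a vertex.
The result is a minor $G_1$ of $G$ containing disjoint $m$-switches, one for each hub.

In the graph $G_1^*$ of Lemma~\ref{lem:switch}, each hub $C$ has become a clique on $m=6q$ roots.
If the branch set of a root meets $P_C$, give the root the color of the unique cell containing those vertices of $P_C$.
At least $q+1$ roots remain, and we color them so that all colors occur.
Contracting each color class of each of these cliques produces a graph that contains $Q'$, up to parallel edges.
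Thus $H$ is a minor of $G_1^*$.
Lemmas~\ref{lem:basic}(a) and~\ref{lem:switch} give
\[
 \rho(G)\ge\rho(G_1)\ge\lfloor\rho(G_1^*)/2\rfloor\ge\lfloor\rho(H)/2\rfloor .\qedhere
\]
\end{proof}

\section{Treewidth characterization}\label{sec:main}

The preceding sections combine as follows.
Recall that $\FSR{k}=\FR{k}$ if and only if $k\ge\rho(G)$.

\begin{theorem}[Treewidth characterization]\label{thm:main}
There is an absolute constant $a$ such that every graph $G$ with at least one edge satisfies
\begin{equation}\label{eq:main}
 \frac{\tw(G)}{\log^a(\tw(G)+2)}\le\rho(G)\le\tw(G).
\end{equation}
In addition, the following hold.
\begin{enumerate}
\item[(a)] For every graph $F$ there is $c_F>0$ such that $\rho(G)\ge c_F\tw(G)$ whenever $G$ has no $F$ minor.
\item[(b)] For $k\in\{1,2\}$, we have $\FSR{k}=\FR{k}$ if and only if $\tw(G)\le k$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:basic}(b).
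For the lower bound, put $t=\tw(G)$.
Since $\rho(G)\ge1$, bounded values of $t$ are covered by increasing $a$, so let $t$ be large.
Theorem~\ref{thm:sparsifier} gives a connected minor $G_0$ with maximum degree at most three, at most $N=t^5$ vertices, and a well-linked set $T$ with $|T|\ge t/\log^{a_1}t$.
Put $N'=\lfloor t/(\log^{a_1}t\,\log^{a_4}N)\rfloor$.
Proposition~\ref{prop:sparse} gives a graph $H$ of size at most $N'$ with $\rho(H)\ge N'/\log^{17}N'$.
By Lemma~\ref{lem:basic}(a) and Proposition~\ref{prop:embed},
\[
 \rho(G)\ge\rho(G_0)\ge\lfloor\rho(H)/2\rfloor\ge t/\log^{a_1+a_4+18}t .
\]

(a) Demaine and Hajiaghayi~\cite{DH} proved that a graph with no $F$ minor has a square grid minor of side at least $c'_F\tw(G)$, for some $c'_F>0$.
If $G$ has the $m$-switch as a minor, with $m\ge2$, then Lemmas~\ref{lem:basic} and~\ref{lem:switch} give $\rho(G)\ge\lfloor\rho(K_m)/2\rfloor=\lfloor(m-1)/2\rfloor$.
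Together with $\rho(G)\ge1$, this proves (a).

(b) For $k\in\{1,2\}$, a graph of treewidth greater than $k$ has a $K_{k+2}$ minor.
Lemma~\ref{lem:basic} then gives $\rho(G)\ge k+1$.
The converse is the upper bound in \eqref{eq:main}.
\end{proof}

\begin{remark}
For each $k<\rho(G)$, a separating hyperplane gives an objective $\sum_{i\in V}c_ix_i+\sum_{(i,j)\in E}c_{ij}x_ix_j$ for which SDP-RLT of level one has a strictly better bound than RLT of level $k$.
Conversely, suppose that RLT of level $k$ is at least as good as SDP-RLT of level one for all objectives on $G$.
Then \eqref{eq:main} gives $\tw(G)=O(k\log^a(k+2))$, so RLT of level $O(k\log^a(k+2))$ solves all these problems exactly.
\end{remark}

\begin{remark}
One can couple the two relaxations more tightly by requiring $W_{ij}=y_{\{i,j\}}$ also for non-edges.
The resulting set lies between $\operatorname{conv}\mathcal F$ and $\FSR{k}$.
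It is therefore strictly smaller than $\FR{k}$ for $k<\rho(G)$ and equal to it for $k\ge\tw(G)$.
So Theorem~\ref{thm:main} holds for this version as well.
\end{remark}

\section{Conclusion}\label{sec:concl}

The forest characterization of~\cite{WSNK} is the first case of a statement about the whole RLT hierarchy: on every graph, the semidefinite constraint continues to remove points until the level is within a polylogarithmic factor of the treewidth.
On proper minor-closed classes the factor is constant.
We have not optimized the exponent of the logarithm.
The theorem concerns strict inclusion of the feasible regions, and the size of the gap at a given level remains to be determined.

\end{document}
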